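\documentclass[pre,aps,amsmath,amssymb,amsfonts]{revtex4}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pC}{\phi^{\textsf{C}}}
\newcommand{\pD}{\phi^{\textsf{D}}}
\newcommand{\Capa}{\operatorname{cap}}

\begin{document}
\title{Evolutionary games with facilitators on regular networks:\\ How far can they raise the fixation probability of cooperation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a well-mixed prisoner's dilemma, facilitators make selection favor cooperation only when their density exceeds a threshold of order one. We study how much more they can achieve on networks of $N$ individuals and fixed degree $k$, when strategies spread along links by the Fermi rule. For the prisoner's dilemma, at any selection intensity $s$ below a constant independent of $N$, we prove a bound valid for every such network and every placement of $\ell$ facilitators: the fixation probability of a randomly placed cooperator is at most $1+O(\min\{\ell,Ns\})$ times its neutral value. Conversely, suppose that $k$ exceeds an explicit function of the payoffs and that $\ell$ exceeds a constant times $\ln^3N$. We construct networks on which, for all $s$ up to a constant times $\ell/N$, cooperation fixates from every initial configuration at least as often as a mutant with a constant advantage of order $s$. The construction covers prisoner's dilemma, snowdrift and stag-hunt games. Under these conditions, the largest fixation probability attainable in the prisoner's dilemma is therefore of order $\ell/N$. Neither result requires $Ns$ to be small.
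\end{abstract}

\maketitle

\section*{1. Introduction}

Much of evolutionary game theory is concerned with mechanisms that let a costly cooperative trait spread among defectors~\cite{Nowak,Szabo}. In a finite population, such a mechanism is judged by the probability $\pC$ that a single cooperator takes over. Selection is said to favor the replacement of defection when $\pC$ exceeds its value under neutral drift~\cite{ESSN}.

Mobilia~\cite{M12,M13} introduced one such mechanism: a fixed number $\ell$ of ``facilitators'', who reward cooperators but never reproduce or change. Ref.~\cite{M13} determines the critical value $z^*$ of their density $z=\ell/N$ above which replacement is favored in a well-mixed population of size $N$. In the prisoner's dilemma, $z^*$ stays bounded away from zero however large the population and however small the selection intensity $s$. That paper closes by asking about networks. Szolnoki, Perc and Mobilia~\cite{SPM} took up the question by simulation. They found that cooperators survive with somewhat fewer facilitators on random regular graphs, and that on scale-free networks the hubs are the best locations.

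Among rigorous results for games on networks, Refs.~\cite{Chen,Allen17,Allen19} compute the first-order term in $s$ on a given graph, and Ref.~\cite{CDP} treats small fixed $s$ on infinite lattices. The best placement of sites that confer an advantage has been studied as an algorithmic problem~\cite{Brendborg,Petsinis}. These works do not say how large the effect of $\ell$ facilitators can be.

Here we answer that question, up to constant factors, for networks of fixed and sufficiently large degree $k$. In the prisoner's dilemma, for $s$ below a constant, we prove that every network satisfies
\[
(N-\ell)\,\pC\le 1+O(\min\{\ell,Ns\}).
\]
When $\ell$ is at least a constant times $\ln^3N$, we construct networks that attain this order for all $s$ up to a constant times $\ell/N$. The best achievable $\pC$ is thus of order $z$. On the same networks the critical density falls from order one to $O(s+N^{-1}\ln^3N)$. Both results apply when $s$ is small but fixed and $N\to\infty$.

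The proofs combine several known tools: the coupling and the random walk duality of the voter model~\cite{Liggett}, perturbed test functions~\cite{Kushner}, and electrical networks~\cite{LP}. The cancellation of the benefit $b$ in Section 4 is a weighted version of one known for pairwise comparison under weak selection~\cite{ON}. That a network gives unequal weights to its sites, through the meeting times of ancestral lineages, is also known from weak-selection theory~\cite{Allen17,Allen19}.

Sections 2 and 3 define the games and the dynamics. Section 4 proves the bound, Section 5 constructs the networks that attain it, and Section 6 concludes.

\section*{2. Evolutionary games with facilitators on regular networks}

We use the prisoner's dilemma (PD), snowdrift (SD) and stag-hunt (SH) games of Ref.~\cite{M13}. With cooperation ($\textsf{C}$) listed before defection ($\textsf{D}$), their payoff matrices are, respectively,
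\[
\begin{pmatrix} b-c&-c\\ b&d-c\end{pmatrix},\qquad
\begin{pmatrix} b-c&d-c\\ b&-c\end{pmatrix},\qquad
\begin{pmatrix} b&-c\\ b-c&d-c\end{pmatrix}.
\]
Here $c,d>0$, with $b>\max\{c,d\}$ (PD), $b>c+d$ (SD) or $b>c>d$ (SH). Let $R>0$ be the payoff for mutual cooperation and $\Lambda$ the largest absolute value of an entry.

A \emph{network} is a simple $k$-regular graph on $N$ vertices, $\ell$ of which are facilitators. The other $n=N-\ell\ge2$ vertices form the set $V$ of \emph{players}. We require the graph induced on $V$ to be connected, since fixation is otherwise impossible. The payoff $\pi_x$ of player $x$ is the average of what it receives from its $k$ neighbors. A facilitator gives $R$ to a cooperator and nothing to a defector. On the complete graph these are the expected payoffs of Ref.~\cite{M13}.

Unless facilitators are mentioned, links, neighbors and distances refer to the graph on $V$. Its degrees are $k_x\le k$, and its Laplacian is $(Lf)(x)=\sum_{y\sim x}[f(x)-f(y)]$. We write $\langle f,g\rangle=\sum fg$.

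A configuration is $\eta\in\{0,1\}^V$, with $\eta_x=1$ for a cooperator. We put $D_{xy}=|\eta_x-\eta_y|$ and call a link $e=xy$ \emph{discordant} if $D_e=1$. We also write
\[
X=\sum_x\eta_x,\qquad \partial_x=\sum_{y\sim x}D_{xy},\qquad B=\sum_e D_e=\frac12\sum_x\partial_x .
\]
If $e$ joins a cooperator $x$ to a defector $y$, let $\Delta_e=\pi_x-\pi_y$, so that $|\Delta_e|\le2\Lambda$. In PD games, $\pi_x=b-c-b\partial_x/k$ and $\pi_y\ge b\partial_y/k-\max\{c-d,0\}$. Hence
\begin{equation}\label{PD}
\Delta_e\le b-\kappa-\frac bk(\partial_x+\partial_y),\qquad \kappa=\min\{c,d\}.
\end{equation}

Throughout, $k$ and the payoffs are fixed. The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend on these alone.

\section*{3. Dynamics and cooperation fixation probability}

Each link is activated at rate $2$, as in the link dynamics of Ref.~\cite{ARS}. If it is discordant, the defector adopts $\textsf{C}$ with the Fermi probability $1/(1+e^{-s\Delta_e})$, and otherwise the cooperator adopts $\textsf{D}$. On the complete graph this is the process of Ref.~\cite{M13}, up to the unit of time. Let $\nabla_xF$ be the change of $F(\eta)$ when $x$ switches strategy. The generator is
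\begin{equation}\label{gen}
\G F=\sum_{\substack{e=xy\\ \eta_x=1,\ \eta_y=0}}\big[(1+\epsilon_e)\nabla_yF+(1-\epsilon_e)\nabla_xF\big],\qquad \epsilon_e=\tanh\frac{s\Delta_e}2 .
\end{equation}
The total jump rate is $2B$. The neutral generator is $\G_0F=\sum_x\partial_x\nabla_xF$.

Let $\phi(\eta)$ be the probability that cooperation fixates from $\eta$, so that $\G\phi=0$. Let $\pC$ be its average over the $n$ configurations with one cooperator, and define $\pD$ likewise for the fixation of one defector. The replacement condition of Refs.~\cite{ESSN,M13} reads $n\pC>1$.

We first show that one individual has little influence on the outcome. \emph{For all sufficiently small $s$, on every network and in every configuration,}
\begin{equation}\label{Lip}
|\nabla_x\phi|\le \frac1n+O(s).
\end{equation}

To see this, let each player $y$ copy each neighbor $x$ at rate $1+\tanh[s(\pi_x-\pi_y)/2]$, which reproduces (\ref{gen}). Run two realizations that initially differ at one player. Perform each copying move in both at the smaller of its two rates, and in one only at the excess rate. Let $W$ be the set on which the realizations differ, and $\beta$ the number of links leaving $W$.

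Joint moves raise $|W|$ by one at rate $(1+O(s))\beta$, and lower it by one at rate $(1+O(s))\beta$. An excess move has rate $O(s)$. It can raise $|W|$ only if the copying player lies outside $W$ and within distance two of it, and there are $O(\beta)$ such moves. The upward rate is therefore at most $e^{a}$ times the downward rate, for some positive $a=O(s)$. Thus $e^{-a|W|}$ is a submartingale, and $|W|$ reaches $n$ before $0$ with probability at most
\[
\frac{1-e^{-a}}{1-e^{-an}}\le\frac1n+a .
\]
Otherwise the realizations merge and have the same fate. This proves (\ref{Lip}).

\section*{4. How much can facilitators achieve in prisoner's dilemma games?}

A rough count suggests the answer. A lineage at a disadvantage of order $s$ lasts for a time of at most about $s^{-2}$. It spends a fraction of order $z$ of that time next to facilitators, where it gains extra cooperators at a rate of order $s$. By (\ref{Lip}), each extra cooperator adds at most about $s$ to the fixation probability. The product of these factors is $z$. We prove the following statement.

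\medskip\noindent
{\bf Result 1.} {\it For each PD game and each degree $k$ there are constants $s_0,C>0$ such that, on every network and for all $0<s\le s_0$,}
\begin{equation}\label{upper}
(N-\ell)\,\pC\le1+C\min\{\ell,Ns\}.
\end{equation}

Applying (\ref{Lip}) to the configuration without cooperators gives $n\pC\le1+O(ns)$. It remains to prove $n\pC\le1+O(\ell)$.

\subsection*{4.1. A reference process in which facilitators do not help}

Let $S$ be the set of players adjacent to a facilitator, so that $|S|\le k\ell$ and $k_x=k$ for $x\notin S$. Define a reference process, marked by a tilde, by lowering $\Delta_e$ by $b$ on every link that meets $S$. Put $\theta=\kappa s/8$.

Let $\psi,\sigma\ge0$ be functions on $V$ satisfying
\begin{equation}\label{psi}
(L+\mu)\psi=\sigma,\qquad 0\le\mu\le1 .
\end{equation}
With $\psi_e=\psi_x+\psi_y$ for $e=xy$, define
\[
\Psi=\sum_e\psi_eD_e,\qquad U=\Psi+\langle\sigma,\eta\rangle,\qquad Y=\langle\psi,\eta\rangle-\frac{sb}{4k}\,U .
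\]
Equation (\ref{psi}) implies $\sigma_x+\sum_{y\sim x}\psi_y\le(k+1)\psi_x$. Hence $|\nabla_xU|\lesssim\psi_x$, and
\begin{equation}\label{Ysize}
|\nabla_xY|=(1+O(s))\psi_x,\qquad Y=(1+O(s))\langle\psi,\eta\rangle .
\end{equation}

We now compute the drift of $Y$. From (\ref{gen}) and (\ref{PD}),
\begin{align*}
\widetilde\G\langle\psi,\eta\rangle
&=-\langle L\psi,\eta\rangle+\sum_e\psi_eD_e\widetilde\epsilon_e\\
&\le\langle\mu\psi-\sigma,\eta\rangle+\frac{sb}2\sum_{x\notin S}\psi_x\partial_x
-\frac{sb}{2k}\sum_{e=xy}\psi_eD_e(\partial_x+\partial_y)-\Big(\frac{\kappa s}2-O(s^2)\Big)\Psi .
\end{align*}
Next, $\nabla_xU=\sum_{e\ni x}\psi_e(1-2D_e)+\sigma_x(1-2\eta_x)$, and $\sum_{e\ni x}\psi_e+\sigma_x=(2k_x+\mu)\psi_x$ by (\ref{psi}). Therefore
\[
\G_0U\ge2k\sum_{x\notin S}\psi_x\partial_x-2\sum_{e=xy}\psi_eD_e(\partial_x+\partial_y)-2k\langle\sigma,\eta\rangle .
\]
Also $\widetilde\G U=\G_0U+O(s)\Psi$. The sums over $x\notin S$ and over links thus cancel in $\widetilde\G Y$. For small $s$ we are left with
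\begin{equation}\label{Ydrift}
\widetilde\G Y\le\mu\langle\psi,\eta\rangle-\tfrac12\langle\sigma,\eta\rangle-3\theta\Psi .
\end{equation}

We use (\ref{Ydrift}) twice. First take $\psi=1$, $\sigma=0$ and $\mu=0$. The resulting function $Z=X-sbB/(2k)$ is nonnegative and satisfies $\widetilde\G Z\le-6\theta B$. Put $\Gamma=e^{\theta Z}\ge1$. Since $e^u-1\le u+u^2$ for $|u|\le1$,
\begin{equation}\label{Gamma}
\widetilde\G\Gamma\le\big[-6+2(1+O(s))\big]\theta^2B\,\Gamma\le-3\theta^2B\,\Gamma .
\end{equation}
Optional stopping at the absorption time $\tau$ gives
\begin{equation}\label{ref}
\widetilde\phi^{\textsf{C}}\le\frac{e^\theta-1}{e^{\theta n}-1}\le\frac1n .
\end{equation}

Second, let $\sigma$ be the indicator of $S$ together with its neighbors. Take $\mu=\theta^2$ and $\psi=(L+\mu)^{-1}\sigma\ge0$, so that $\sum_x\psi_x=\mu^{-1}\sum_x\sigma_x\lesssim\ell/s^2$. By (\ref{Ysize}), the products of the jumps of $Y$ and $\Gamma$ contribute at most $2\theta\Gamma\Psi$ to $\widetilde\G(Y\Gamma)$. Before absorption $B\ge1$, so (\ref{Ydrift}) and (\ref{Gamma}) yield
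\[
\widetilde\G(Y\Gamma)\le\Gamma\Big[\theta^2\langle\psi,\eta\rangle-3\theta^2Y-\tfrac12\langle\sigma,\eta\rangle\Big]\le-\tfrac12\langle\sigma,\eta\rangle .
\]
Since $Y\Gamma\ge0$, starting from one uniformly placed cooperator we obtain
\begin{equation}\label{occ}
\widetilde\E\int_0^\tau\langle\sigma,\eta(t)\rangle\,dt\lesssim\frac1n\sum_x\psi_x\lesssim\frac{\ell}{ns^2}.
\end{equation}

\subsection*{4.2. Comparison with the true process}

The rates of the two processes differ by $O(s)$, and only on discordant links that meet $S$. There are at most $k\langle\sigma,\eta\rangle$ such links. If $ns\ge1$, then (\ref{Lip}) gives
\[
|\widetilde\G\phi|=|(\widetilde\G-\G)\phi|\lesssim s^2\langle\sigma,\eta\rangle .
\]
Dynkin's formula, with (\ref{ref}) and (\ref{occ}), now shows that
\[
\pC=\widetilde\phi^{\textsf{C}}-\widetilde\E\int_0^\tau\widetilde\G\phi(\eta(t))\,dt\le\frac{1+O(\ell)}n .
\]
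If $ns<1$ and $\ell\ge1$, the bound $n\pC\le1+O(ns)$ already suffices. If $\ell=0$, the two processes coincide and (\ref{ref}) applies. This proves Result 1.

\section*{5. On which networks is the bound attained?}

Selection acts only on discordant links. We therefore house almost all players in long, thin trees, where such links are scarce, and make their lineages mix in a small core surrounded by facilitators. This gives the following statement.

\medskip\noindent
{\bf Result 2.} {\it Consider a PD, SD or SH game and a degree $k>12\Lambda/R$, and put $\delta=R-12\Lambda/k$. There is a constant $C$ with the following property. If $Nk$ is even, $N\ge2$ and $C\ln^3N\le\ell\le N$, then there is a network on $N$ vertices, with at most $\ell$ facilitators and $n\ge N/2$ players, on which}
\begin{equation}\label{lower}
\phi(\eta)\ge\frac{1-e^{-\gamma X(\eta)}}{1-e^{-\gamma n}},\qquad \gamma=\frac{\delta s}{32},
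\end{equation}
{\it for every configuration $\eta$ and every $0<s\le\ell/(CN)$. In particular, $n\pC\ge1+\gamma n/8$ and $n\pD<1$.}
\medskip

The right-hand side of (\ref{lower}) is the well-mixed fixation probability of a type with constant advantage $\gamma$. Some restriction on the degree is unavoidable. In a PD game with $k(b-\kappa)\le2b$, Eq.~(\ref{PD}) gives $\Delta_e\le0$ on all discordant links, and so $n\pC\le1$ on every network.

\subsection*{5.1. The network}

Let $A$ be a large integer, to be fixed in Section 5.4. Implied constants do not depend on $A$. Let $M$ be a power of $4$ and $q=2^J$ a power of $2$, with
\[
4AN/\ell\le M<16AN/\ell,\qquad \ln M\le q<2\ln M .
\]
By first reducing $\ell$ by a constant factor, which only changes $C$, we may assume that $\ell\le N/2$ and $M\ge Aq^3$.

\emph{Trees.} A tree consists of \emph{branches}, each of which is a chain of \emph{beads}. It has a single branch of level $J$, called the stem. For $1\le j\le J$, a branch of level $j$ has $M/4^j$ beads and splits at its end into two branches of level $j-1$. Each of the $q$ branches of level $0$ has between $M$ and $3M$ beads.

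A bead is a complete graph on $k+1$ vertices with one link removed, or with two disjoint links removed if a split occurs there. The freed link ends are used to join consecutive beads by single links, and to attach the stem to a vertex outside the tree, called its \emph{root}. This leaves $2q-1$ unused link ends per tree.

\emph{Blocks.} Block $i$ consists of $m_i$ trees and a \emph{core} $K_i$. The core is a $3$-regular graph on $Aqm_i$ vertices whose Laplacian spectral gap is bounded below by an absolute constant. Such graphs exist for every large even size, since a random $3$-regular graph has gap at least $3-2\sqrt2-o(1)$ with high probability~\cite{Friedman}. In particular, the effective resistance between any two vertices of $K_i$ is $O(1)$.

The trees have distinct roots in $K_i$. The blocks are arranged in a row, and consecutive cores are joined by one link, a \emph{bridge}. All roots and bridge ends are distinct. We write $V_i$ for the vertex set of block $i$, $n_i=|V_i|$, $K=\bigcup_iK_i$ and $T=V\setminus K$.

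\emph{Sizes.} Start with all branches of level $0$ at length $M$. Take as many trees as fit into $N-\ell$ vertices, counting $Aq$ core vertices with each tree. Their number is $m\asymp N/(qM)\asymp\ell/(Aq)$, which is at least $Aq^2$ when $\ell\ge C\ln^3N$ and $C$ is large. Then lengthen branches of level $0$ until $N-\ell\le n\le N-\ell+k$.

If $m\le2M/q$, use one block. Otherwise divide the trees into blocks with $M/q\le m_i\le2M/q$. In both cases
\begin{equation}\label{sizes}
m_i\ge Aq^2,\qquad n_i\asymp m_iqM\lesssim M^2,\qquad |K_i|/n_i\asymp A/M .
\end{equation}
If there are several blocks, then $n_i\asymp M^2$.

\emph{Facilitators.} The players have at most $(kA+2)qm\le2AN/M\le\ell/2$ unused link ends. Join these to distinct vertices among the remaining $N-n\ge\ell-k$, which are the facilitators. Each facilitator now needs $k-1$ or $k$ further links, and these numbers have even sum because $Nk$ is even. Any such sequence with more than $k$ terms is the degree sequence of a simple graph, which completes the $k$-regular network.

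A core player has at most four player neighbors. A cooperator in the core thus earns at least $R-8\Lambda/k$, and a defector at most $4\Lambda/k$. Hence
\begin{equation}\label{core}
\Delta_e\ge\delta\quad\text{on every discordant link with both ends in }K.
\end{equation}

\subsection*{5.2. The motion of one lineage}

Consider the random walk on $V$ that crosses each link at rate one. Let $p_t=e^{-tL}$ be its kernel and $H_v$ its hitting time of $v$. Put
\[
\lambda=\frac1{C_1M^2},\qquad G=(\lambda+L)^{-1},
\]
where $C_1$ is a large constant, independent of $A$, chosen below.

Let $G^{\circ}(x,y)$ be the expected time spent at $y$ by the walk from $x\in T$ before it reaches the root of its tree. This is the voltage at $x$ when a unit current flows from $y$ to the grounded root. No current flows beyond the last bead shared by the routes from the root to $x$ and to $y$, on the side of $x$, and no link carries a current above one. So $G^\circ(x,y)$ is at most a constant times the number of shared beads.

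Suppose that a measure $\nu$ gives mass at most $\alpha2^j$ to each branch of level $j$ together with its descendants. Summing over the beads between the root and $x$ gives
\begin{equation}\label{tree}
\sum_yG^\circ(x,y)\nu(y)\lesssim\sum_{j=0}^J\frac M{4^j}\,\alpha2^j\lesssim\alpha M .
\end{equation}
For the counting measure $\alpha\lesssim M$, so the expected time to reach the root is $O(M^2)$.

We claim that, \emph{for $v\in K_i$ and $x$ in block $i$ or an adjacent block,}
\begin{equation}\label{hit}
\E_xe^{-\lambda H_v}\ge\frac14,\qquad\text{and}\qquad p_t(x,v)\gtrsim\frac1{n_i}\quad\text{for }3\le\lambda t\le4 .
\end{equation}

The function $f(x)=\E_xe^{-\lambda H_v}=G(x,v)/G(v,v)$ minimizes $\langle f,(\lambda+L)f\rangle$ subject to $f(v)=1$. The minimum is $\chi=1/G(v,v)$. For an integer $u$, the trial function equal to $(1-|i'-i|/u)_+$ on block $i'$ gives $\chi\le2/u+O(u/C_1)$. Choosing $u$ and then $C_1$ large makes $\chi$ smaller than any prescribed constant. In particular, $G(v,v)\ge1$.

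If $x$ is a core vertex, its effective resistance to $v$ is $O(1)$. Then $(1-f(x))^2\lesssim\chi$, and so $f(x)\ge1/2$. If $x$ lies in a tree, the discount factor up to its root has expectation at least $1-O(\lambda M^2)\ge1/2$. This proves the first half of (\ref{hit}) and fixes $C_1$.

It follows that $\mathbb P_x(H_v\le t)\ge1/4-e^{-3}$ when $\lambda t\ge3$. Since $p_t(v,v)$ decreases in $t$, we get $p_t(x,v)\gtrsim p_t(v,v)$. With one block, $p_t(v,v)\ge1/n$ finishes the proof. With several blocks, put $w=\lambda G(\cdot,v)$, which is at least $\lambda/4$ on $V_i$. The spectral theorem and Jensen's inequality, with $\langle1_{V_i},L1_{V_i}\rangle\le2$, give
\[
p_t(v,v)\ge\langle w,e^{-tL}w\rangle\ge\frac{\lambda^2}{16}\langle1_{V_i},e^{-tL}1_{V_i}\rangle\ge\frac{\lambda^2n_i}{16}\,e^{-2t/n_i}\gtrsim\frac1{n_i},
\]
because $n_i\asymp M^2\asymp t$. This proves (\ref{hit}).

By (\ref{hit}), the strong Markov property and the symmetry of $G$, we have $G(x,v)\le4G(x,y)$ for all $x\in V$, $v\in K_i$ and $y\in V_i$. Average over $y\in V_i$ and use $\sum_yG(x,y)=1/\lambda$. For any measure $\nu$ on $K$ with $\nu(K_i)\le\alpha n_i$ for all $i$, this yields
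\begin{equation}\label{spread}
\sum_vG(x,v)\nu(v)\lesssim\alpha M^2 .
\end{equation}

\subsection*{5.3. The meeting of two lineages}

For a function $g$ on $V\times V$, let $\LL g$ be the sum of its Laplacians in the two variables. For $W\subseteq V$, let $\tau_W$ be the first time at which two independent walks occupy the same vertex of $W$. Put $g_W(x,y)=\E_{x,y}e^{-\lambda\tau_W}$, a symmetric function with values in $[0,1]$.

The function $(\lambda+\LL)g_W$ vanishes except at the points $(v,v)$ with $v\in W$. There it takes values $\nu_W(v)\in[0,\lambda+2k]$. Thus
\begin{equation}\label{rep}
g_W(x,y)=\sum_v\nu_W(v)\int_0^\infty e^{-\lambda t}p_t(x,v)p_t(y,v)\,dt,\qquad
\sum_yg_W(x,y)=\sum_vG(x,v)\nu_W(v).
\end{equation}
Let $\Capa W$ be the total mass of $\nu_W$. By the Dirichlet principle, it is the minimum of $\langle g,(\lambda+\LL)g\rangle$ over functions with $g(v,v)=1$ for $v\in W$, and $g_W$ attains this minimum. For $W'\subseteq W$ we also have
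\begin{equation}\label{local}
\nu_W(W')\le\langle g_{W'},(\lambda+\LL)g_W\rangle=\Capa W' .
\end{equation}

\emph{Meetings in the trees are rare.} Suppose that only $O(r)$ vertices lie at distance less than $r$ from a set $W'$, where $1\le r\le M$. Let $f=(1-\operatorname{dist}(\cdot,W')/r)_+$. The trial function $f(x)f(y)$ gives
\[
\Capa W'\le2\langle f,f\rangle\langle f,Lf\rangle+\lambda\langle f,f\rangle^2\lesssim1 .
\]
This applies to a branch of level $j<J$, with $r=M/4^{j+1}$. It also applies to the beads numbered $r,\dots,2r-1$ of a stem, for $r=1,2,4,\dots$. A stem is covered by $O(\ln M)=O(2^J)$ such pieces. By (\ref{local}), $\nu_T$ therefore gives mass $O(2^j)$ to every branch of level $j\le J$ together with its descendants.

For $v$ in a tree with root $o$ we have $G(x,v)\le G^\circ(x,v)+G(x,o)$, where the first term is zero if $x$ is outside that tree. Apply (\ref{tree}) to the first term. Apply (\ref{spread}) to the second, with $\alpha\lesssim qm_i/n_i\lesssim1/M$. The bound (\ref{spread}) also applies to $\nu_K$, with $\alpha\lesssim A/M$. By (\ref{rep}), for every $x$,
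\begin{equation}\label{rows}
\sum_yg_T(x,y)\lesssim M,\qquad \sum_yg_K(x,y)\lesssim AM .
\end{equation}

Now let $a$ be an end of a bridge. A walk cannot change sides of the bridge without visiting $a$. Summing (\ref{rep}) over $x$ on the left and $y$ on the right gives
\begin{equation}\label{cut}
\sum_{x\text{ left},\ y\text{ right}}g_T(x,y)\le\sum_v\nu_T(v)\int_0^\infty e^{-\lambda t}\,\mathbb P_v(H_a\le t)\,dt
=\frac{\sum_vG(a,v)\nu_T(v)}{\lambda G(a,a)}\lesssim M^3 .
\end{equation}

\emph{Meetings in the core are frequent.} We show that
\begin{equation}\label{cap}
\Capa K_i\gtrsim|K_i| .
\end{equation}
In each tree of block $i$, choose a simple path of $M$ links starting at the root. Let $W_0=K_i$. For $1\le j\le j_*=\log_2M$, let $W_j$ consist of the vertices at positions $2^{j-1},\dots,2^j-1$ on these paths. Then $|W_j|\ge m_i2^{j-1}$ for all $j$. The averages $f_j$ of any function $f$ over $W_j$ satisfy
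\[
(f_j-f_{j+1})^2\lesssim\frac{2^j}{m_i}\langle f,Lf\rangle .
\]
For $j\ge1$ this is the Cauchy--Schwarz inequality along the paths. For $j=0$, one first compares $f_0$ with the average over the $m_i$ roots, using the spectral gap of the core.

Let $g=g_{K_i}$ and $\mathcal E_x=\langle g(x,\cdot),Lg(x,\cdot)\rangle$, so that $\Capa K_i=2\sum_x\mathcal E_x+\lambda\langle g,g\rangle$. Let $\bar g_j$ be the average of $g$ over $W_j\times W_j$. Changing one variable at a time, we find
\[
|\bar g_j-\bar g_{j+1}|\lesssim\frac1{m_i}\Big(\sum_{x\in W_j\cup W_{j+1}}\mathcal E_x\Big)^{1/2},
\qquad\text{and hence}\qquad
(\bar g_0-\bar g_{j_*})^2\lesssim\frac{\ln M}{m_i^2}\Capa K_i .
\]
For $x,y\in K_i$, the bounded resistance gives $(1-g(x,y))^2\lesssim\mathcal E_x$. Thus $(1-\bar g_0)^2\lesssim\Capa K_i/|K_i|$. At the other end, $\bar g_{j_*}^2\le\langle g,g\rangle/|W_{j_*}|^2\lesssim\Capa K_i/m_i^2$. Together these give
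\[
1\lesssim\Big(\frac1{|K_i|}+\frac{\ln M}{m_i^2}\Big)\Capa K_i .
\]
By (\ref{sizes}), $m_i^2\ge|K_i|\ln M$, and (\ref{cap}) follows.

Combining (\ref{hit}), (\ref{rep}) and (\ref{cap}), we obtain, for $x,y$ in block $i$ or an adjacent block,
\begin{equation}\label{gK}
g_K(x,y)\ge g_{K_i}(x,y)\gtrsim\frac{|K_i|M^2}{n_i^2}\gtrsim\frac{AM}{n_i}.
\end{equation}

\subsection*{5.4. The fixation of cooperation}

For symmetric $g$, put $Q_g(\eta)=\frac12\sum_{x,y}g(x,y)D_{xy}$. Under neutral dynamics, $\G_0D_{xy}=-(\LL D)(x,y)$ for $x\ne y$. On the diagonal, $\G_0D_{xx}=0$ while $-(\LL D)(x,x)=2\partial_x$. Hence $\G_0Q_g=-Q_{\LL g}-\sum_xg(x,x)\partial_x$, and in particular
\begin{equation}\label{GQ}
\G_0Q_{g_W}=\lambda Q_{g_W}-\sum_xg_W(x,x)\partial_x .
\end{equation}

Let $\rho_i$ be the fraction of cooperators in block $i$, and put
\[
\Xi=M\sum_in_i\rho_i(1-\rho_i)+M^3\sum_i|\rho_i-\rho_{i+1}| ,
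\]
where the second sum runs over the bridges. Block $i$ contains $n_i^2\rho_i(1-\rho_i)$ pairs with different strategies. At least $n_in_{i+1}|\rho_i-\rho_{i+1}|$ such pairs join it to the next block. So (\ref{gK}) gives $Q_{g_K}\gtrsim A\,\Xi$.

On the other hand, for $x\in V_i$ and $y\in V_{i'}$ with $i\le i'$,
\[
D_{xy}\le|\eta_x-\rho_i|+\sum_{i\le j<i'}|\rho_j-\rho_{j+1}|+|\eta_y-\rho_{i'}| .
\]
Since $\sum_{x\in V_i}|\eta_x-\rho_i|=2n_i\rho_i(1-\rho_i)$, the bounds (\ref{rows}) and (\ref{cut}) give $Q_{g_T}\lesssim\Xi$. There is therefore a number $\omega\asymp1/A$ such that
\[
h=\omega Q_{g_K}-Q_{g_T}\ge0\quad\text{in every configuration.}
\]
The function $h$ vanishes in both absorbing states. By (\ref{rows}) and (\ref{GQ}),
\begin{equation}\label{h}
|\nabla_xh|\lesssim M,\qquad \G_0h\ge\sum_{x\in T}\partial_x-2\omega B .
\end{equation}

We now restore selection. At most $\sum_{x\in T}\partial_x$ discordant links have an end outside the core. For small $s$, Eq.~(\ref{core}) gives
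\[
\G X=2\sum_eD_e\epsilon_e\ge\frac{\delta s}2B-3\Lambda s\sum_{x\in T}\partial_x .
\]
Moreover, $\G h=\G_0h+O(sM)B$. By (\ref{h}), the corrected number of cooperators $\Phi=X+3\Lambda s\,h$ satisfies
\[
\G\Phi\ge sB\Big(\frac\delta2-6\Lambda\omega-O(sM)\Big),\qquad |\nabla_x\Phi|\le1+O(sM).
\]
Fix $A$ so that $6\Lambda\omega\le\delta/8$. For $s\le\ell/(CN)$ with $C$ large, $sM$ is small enough that $\G\Phi\ge\delta sB/4$ and $|\nabla_x\Phi|\le2$. With $\gamma=\delta s/32$,
\[
\G e^{-\gamma\Phi}\le e^{-\gamma\Phi}\Big(-\frac{\gamma\delta s}4B+8\gamma^2B\Big)=0 .
\]
Now $\Phi\ge X$, with equality in the absorbing states, so optional stopping gives (\ref{lower}).

For $X=1$, Eq.~(\ref{lower}) gives $n\pC\ge(1-\gamma/2)(1+\gamma n/2)\ge1+\gamma n/8$. For $X=n-1$ it gives $\pD\le(e^\gamma-1)/(e^{\gamma n}-1)<1/n$. This proves Result 2.

\medskip
Results 1 and 2 have the following consequences for fixed $k>12\Lambda/R$, large $N$ with $Nk$ even, and $s$ below a small constant:
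\begin{itemize}
\item In PD games with $C\ln^3N\le\ell\le N/2$, the supremum of $\pC$ over such $s$ and over all networks with at most $\ell$ facilitators is of order $\ell/N$. This order is reached at $s\asymp\ell/N$.
\item In PD games with $Ns\ge\ln^3N$, no network has $\pC$ of larger order than $s$. The least density of facilitators for which some network has $\pC\ge\delta s/256$ is of order $s$.
\item In PD, SD and SH games, a density $O(s+N^{-1}\ln^3N)$ suffices on a suitable network for $\pC>1/n>\pD$. Selection then favors the replacement of defection and opposes the replacement of cooperation.
\end{itemize}

\section*{6. Conclusion}

The threshold of order one found in Ref.~\cite{M13} can be lowered greatly by population structure, even when facilitators have no more links than anyone else. For fixed and sufficiently large degree, we have constructed networks on which a density $O(s+N^{-1}\ln^3N)$ of facilitators gives cooperators an effective advantage of order $s$ from every initial configuration. In the prisoner's dilemma with $s$ below a constant, no network of the same degree raises the fixation probability above the neutral value by more than a constant times $\ell/(N-\ell)$. The constructed networks attain this order once $\ell\ge C\ln^3N$.

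Some questions remain. Result 1 does not exclude that a density much smaller than $s$ could satisfy the bare replacement condition $n\pC>1$, with a fixation probability far below $s$. We have not treated strong selection, and we have not shown that the bound is attained at small degrees or with fewer than $C\ln^3N$ facilitators.

\end{document}
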